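\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cK}{\mathcal K}
\newcommand{\vt}{\vartheta}
\newcommand{\ve}{\varepsilon}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{center}
{\large\bf Estimation of High-Dimensional Banded Matrix Autoregressions\\ from a Single Time Point}
\end{center}
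\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
Estimators of the bilinear matrix autoregression compare each observation with its predecessor, and their theory asks how many transitions must be observed. We show that, for generic banded coefficient matrices, none is needed. From one $p_1\times p_2$ matrix drawn from the stationary distribution, a polynomial-time procedure selects both bandwidths consistently. It also estimates all but an arbitrarily small proportion of the rows of both coefficient matrices, up to their signs, at the rate $\min(p_1,p_2)^{-1/2}$. Observing any fixed number of transitions cannot improve this rate. If the diagonal coefficients are positive, the signs are determined, and the forecast of the next matrix is asymptotically as accurate as that of the true model. The innovations may be Gaussian, and their row and column covariance matrices are unknown and unstructured. The coefficients are generic in the sense of smoothed analysis, and the conclusion fails without a condition of this kind. The main step is a proof that a bounded number of local variance equations identifies the dynamics globally.

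\vspace{6pt}
\noindent{\it Key words and phrases:}
Matrix Time Series, High-dimension, Band, Cross-sectional Data, Lyapunov Equation, Identifiability
\end{quotation}

\section{Introduction}

Gridded environmental fields and panels of economic indicators are recorded as one matrix per time point. The matrix autoregressive (MAR) model of Chen, Xiao and Yang (2021) describes their evolution by $Y_t=AY_{t-1}B'+E_t$, where $Y_t$ is $p_1\times p_2$. On a spatial grid it is natural to take $A$ and $B$ banded, so that a site responds only to nearby sites; see Hsu, Huang and Tsay (2021), and Guo, Wang and Yao (2016) for vector series. Grids can be very fine while records are short. A basic question is therefore how many time points $T$ are needed to learn $A$ and $B$.

Jiang, Shen, Li and Gao (2024) studied this question for banded and for sparse coefficients. Their banded estimator is consistent when $\max(p_1,p_2)^3/T\to0$, and their bandwidth selector when $\max(p_1,p_2)^5/T\to0$. Dou, He, Tiwari and Yao (2025) treat a banded model with contemporaneous effects through Yule--Walker equations. Xu, Sarkar, Khare and Michailidis (2026) obtain oracle error bounds for penalized alternating least squares, using deviation inequalities in which the effective sample sizes are $Tp_1$ and $Tp_2$. A large cross-section can thus compensate for a short record. All these methods use pairs $(Y_{t-1},Y_t)$, however, and none is defined when $T=1$.

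This paper shows that the cross-section can replace the time dimension altogether. One stationary observation generically suffices to estimate a banded MAR model, to select its bandwidths and to forecast. Two obstacles have to be overcome. The stationary law of a Gaussian vector autoregression does not in general determine its coefficients. Moreover, we see only one draw from that law, and the coefficients vary from site to site, so there are neither replicates nor spatial homogeneity to average over.

The closest earlier work concerns learning dynamics from equilibrium samples. Huang and Schneider (2011) use the Lyapunov equation to combine such samples with a short time series. Young, Yeung and Raftery (2019), Liu (2025) and Recke et al.\ (2026) study identifiability of vector autoregressions from their stationary distribution. Dettling et al.\ (2023) and Recke and Hansen (2026) do so in continuous time. These identifiability results use known or diagonal noise covariances, or non-Gaussian noise. They take the stationary law as given or estimate it from many draws. Here there is one draw, the noise may be Gaussian, and its covariance has more unknown parameters than there are data values.

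The paper makes three contributions. First, for every pair of row and column noise covariances and almost every banded $(A,B)$, we prove that a fixed number of variance equations identifies the rows of $A$ and $B$ that enter them. Second, we solve these equations from a single matrix in polynomial time, at a rate with no logarithmic loss, and obtain consistent bandwidths and forecasts. Third, we show that the rate is optimal even among procedures that observe a fixed number of transitions.

Several ingredients are borrowed. Counting equations against unknowns is a transversality argument, used for identification by Sontag (2002). Replacing a vector by its outer product is the lifting device of Cand\`es, Strohmer and Voroninski (2013). Denoising by singular value truncation is standard (Chatterjee, 2015), and minimizing the operator norm of a matrix of moment conditions was considered by Franguridi and Moon (2022).

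Section 2 describes the model and the procedure, Section 3 states the results, and Section 4 concludes. Proofs are in the Supplementary Material that follows. We write $p=\min(p_1,p_2)$ and $\bar p=\max(p_1,p_2)$. The norms $\|\cdot\|_2$ and $\|\cdot\|_F$ are the Euclidean (or operator) and Frobenius norms, $\langle\cdot,\cdot\rangle$ is the entrywise inner product, and $e_i$ is the $i$th unit vector. Let $N_l(i)=\{i-l,\dots,i+l\}$, and let $\cS_l(i)$ be the space of symmetric matrices supported on $N_l(i)\times N_l(i)$. The principal submatrix of $X$ on $N$ is $X|_N$. Constants $C$, and those implicit in $O_p$, depend only on the quantities $K,M,\delta$ of Section 3.1.

\section{Model and Methodology}

\subsection{Setting}

Consider the stationary solution of
\begin{equation}\label{model}
Y_t=AY_{t-1}B'+E_t,\qquad E_t=P^{1/2}Z_tQ^{1/2},
\end{equation}
where $Z_t$ has independent standardized entries. Thus $\mathrm{vec}(E_t)$ has the separable covariance $Q\otimes P$, as in Chen, Xiao and Yang (2021) and Xu et al.\ (2026). The matrices $A=(a_{ii'})$ and $B=(b_{jj'})$ have unknown bandwidths $k_1,k_2\in\{1,\dots,K\}$. That is, their rows $a_i=A'e_i$ and $b_j=B'e_j$ are supported on $N_{k_1}(i)$ and $N_{k_2}(j)$. The positive definite matrices $P$ and $Q$ are unknown and need not be banded or sparse. \emph{The data consist of the single matrix $Y=Y_1=(y_{ij})$.}

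Put $P_h=A^hP(A^h)'$ and $Q_h=B^hQ(B^h)'$. For given $A$ and $B$,
\begin{equation}\label{cov}
\E\,y_{ij}y_{i'j'}=\sum_{h\ge0}P_h(i,i')\,Q_h(j,j').
\end{equation}
Since $Y_0$ and $Y_1$ have the same covariance, (\ref{model}) gives the \emph{variance equations}
\begin{equation}\label{vareq}
\Var(y_{ij})-\Var(a_i'Yb_j)=P_{ii}Q_{jj}.
\end{equation}
They involve only one time point, and they are the only moment conditions we use.

We write them in bilinear form. For an offset $o=(s,s',t,t')\in\{-K,\dots,K\}^4$, let
\[
S_{ij}(o)=y_{i+s,j+t}\,y_{i+s',j+t'},\qquad
G_{ij}=\E S_{ij}=\sum_{h\ge0}P_h|_{N_K(i)}\otimes Q_h|_{N_K(j)}.
\]
A \emph{candidate} $\vt$ with bandwidths $(l_1,l_2)$ assigns $U_i\in\cS_{l_1}(i)$ and $\pi_i>0$ to each row under consideration, and $V_j\in\cS_{l_2}(j)$ and $\chi_j>0$ to each column. Its residual for an array $X$, such as $S$ or $G$, is the matrix $r(\vt;X)$ with entries
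\[
r_{ij}(\vt;X)=\langle X_{ij},\,e_ie_i'\otimes e_je_j'-U_i\otimes V_j\rangle-\pi_i\chi_j .
\]
The true candidate $\theta$ has $(U_i,\pi_i,V_j,\chi_j)=(a_ia_i',P_{ii},b_jb_j',Q_{jj})$, and (\ref{vareq}) says that $r(\theta;G)=0$. A \emph{rescaling} replaces a candidate by $(cU_i,c'\pi_i,V_j/c,\chi_j/c')$, with $c\ne0$ and $c'>0$. It leaves the residual unchanged. Let $\Theta_\Lambda(l_1,l_2)$ be the set of candidates with $\|U_i\|_F,\|V_j\|_F\le\Lambda$ and $\pi_i,\chi_j\in[\Lambda^{-1},\Lambda]$.

\subsection{Estimation from One Matrix}

The equations are first solved on small blocks. Define the following constants, which depend only on $K$:
\begin{gather*}
q=(K+1)(2K+1)+1,\qquad n=3q+1,\qquad H=n(2K+1)(4K+1)+1,\\
L=(H+1)K,\qquad D=2L+1.
\end{gather*}
A candidate has at most $q$ unknowns per row or column. Discard the first and last $L+K$ rows. Cut the others into consecutive stretches of length $nD$, discarding any remainder, and split each stretch into $D$ arithmetic progressions with $n$ terms and difference $D$. These are the \emph{row groups}. Column groups are formed in the same way. Only a bounded number of rows and columns is discarded.

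A \emph{block} $\cB=I\times J$ is the product of a row group and a column group. Its \emph{window} consists of the rows of $A$ within distance $L$ of $I$ and the rows of $B$ within distance $L$ of $J$. Write $\|r\|_\cB^2=\sum_{(i,j)\in\cB}r_{ij}^2$ and
\[
d_\cB(\vt,\tilde\vt)^2=\sum_{(i,j)\in\cB}\Big\{\|U_i\otimes V_j-\tilde U_i\otimes\tilde V_j\|_F^2+(\pi_i\chi_j-\tilde\pi_i\tilde\chi_j)^2\Big\}.
\]
The procedure takes as input $Y$, $K$ and the bound $M$ of Section 3.1.

\begin{algorithm}[Estimation from a single time point]\leavevmode
\begin{enumerate}
\item For each offset $o$, replace the matrix $S(o)=(S_{ij}(o))_{i,j}$, indexed by the rows and columns not discarded, by its best approximation $\wh G(o)$ of rank at most $\lceil\log^2p\rceil$.
\item Fit the variance equations on every block and select $(\wh k_1,\wh k_2)$ by (\ref{ic}).
\item Screen the block fits by (\ref{screen}) and combine them into the initial candidate (\ref{init}).
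\item Solve the convex program (\ref{convex}) to obtain $\wh\vt=(\wh U_i,\wh\pi_i,\wh V_j,\wh\chi_j)$.
\item Let $\wh a_i$ minimize $\|\wh U_i-aa'\|_F$ and let $\wh b_j$ minimize $\|\wh V_j-bb'\|_F$, with signs chosen so that $\wh a_{ii},\wh b_{jj}\ge0$. These are the rows of $\wh A$ and $\wh B$.
\end{enumerate}
\end{algorithm}

\subsubsection{Local least squares and the bandwidths}

The bandwidths are selected by
\begin{equation}\label{ic}
(\wh k_1,\wh k_2)=\arg\min_{1\le l_1,l_2\le K}\Big\{\frac1{p_1p_2}\sum_\cB\ \min_{\vt\in\Theta_M(l_1,l_2)}\|r(\vt;\wh G)\|_\cB^2+\frac{l_1+l_2}{\sqrt p}\Big\}.
\end{equation}
Let $\vt_\cB$ attain the inner minimum at $(\wh k_1,\wh k_2)$. Some blocks will be ill conditioned. We \emph{accept} $\cB$ if
\begin{equation}\label{screen}
d_\cB(\vt,\vt_\cB)\le(\log p)\big\{\|r(\vt;\wh G)\|_\cB+p^{-2/5}\big\}\quad\text{for all }\vt\in\Theta_M(\wh k_1,\wh k_2).
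\end{equation}

\subsubsection{Alignment and refinement}

Each block fit has its own scale. To align the scales, draw a cell $(i_0,j_0)$ uniformly from the union of the blocks. Let $\wh I$ be the set of $i$ for which $(i,j_0)$ lies in an accepted block, and $\wh J$ the set of $j$ for which $(i_0,j)$ does. For $i\in\wh I$ and $j\in\wh J$, put
\begin{equation}\label{init}
\check U_i=\tr(V_{j_0})U_i,\quad \check\pi_i=\pi_i\chi_{j_0},\qquad
\check V_j=\frac{\tr(U_{i_0})V_j}{\sigma},\quad \check\chi_j=\frac{\pi_{i_0}\chi_j}{\check\pi_{i_0}},
\end{equation}
where $\sigma=\tr\check U_{i_0}$. The first two formulas use the fit of the block containing $(i,j_0)$, and the last two use that of the block containing $(i_0,j)$.

For a candidate $\vt$ on $\wh I\times\wh J$, let dots denote the components of $\vt-\check\vt$. The linearized residual
\[
\ell_{ij}(\vt)=r_{ij}(\vt;S)+\langle S_{ij},\dot U_i\otimes\dot V_j\rangle+\dot\pi_i\dot\chi_j
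\]
is affine in $\vt$. With $\wh\Lambda=2M^2+2/|\sigma|$, let $\wh\vt$ solve
\begin{equation}\label{convex}
\begin{gathered}
\text{minimize }\ \|\ell(\vt)\|_2\ \text{ over }\ \vt\in\Theta_{\wh\Lambda}(\wh k_1,\wh k_2)\ \text{ subject to}\\
\frac1{p_1}\sum_{i\in\wh I}\big(\|\dot U_i\|_F^2+\dot\pi_i^2\big)+\frac1{p_2}\sum_{j\in\wh J}\big(\|\dot V_j\|_F^2+\dot\chi_j^2\big)\le p^{-1/2}.
\end{gathered}
\end{equation}
Set $\wh U_i=0$ for $i\notin\wh I$ and $\wh V_j=0$ for $j\notin\wh J$. If any step is undefined, the output is $\wh A=\wh B=0$.

For fixed $K$ the procedure runs in polynomial time. Step 1 consists of $(2K+1)^4$ singular value decompositions, and Step 4 is a semidefinite program. Steps 2 and 3 consist of $O(p_1p_2)$ semialgebraic problems with a bounded number of variables and bounded degree, which can be solved by quantifier elimination (Basu, Pollack and Roy, 2006). As usual we analyze exact solutions; inverse-polynomial accuracy suffices in every bound.

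\section{Theoretical Properties}

\subsection{Regularity Conditions}

Fix $K\ge1$, $M\ge1$ and $\delta\in(0,1)$.
\begin{itemize}
\item[A1.] The matrices $Z_t$ are i.i.d.\ and independent of $(A,B)$. Their entries are independent, with mean zero, variance one and sub-Gaussian norm at most $M$.
\item[A2.] $\|A\|_2\le\delta$ and $\|B\|_2\le\delta$. The matrices $P$ and $Q$ are nonrandom, with eigenvalues in $[M^{-1},M]$.
\item[A3.] The entries of $A$ and $B$ inside their bands are independent, with densities bounded by $M$.
\item[A4.] The diagonal entries of $A$ and $B$ are positive.
\end{itemize}

Condition A3 is our meaning of ``generic''. The entries need not be identically distributed or centered. For example, one may take any banded matrices with norms bounded away from one and add independent uniform perturbations of a small fixed size, as in smoothed analysis (Spielman and Teng, 2004). The procedure does not use the distributions of the entries. Condition A4 serves only to fix signs.

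Restrictions of these kinds are unavoidable when $T=1$. Suppose the noise is Gaussian. If its covariance were unrestricted, $Y$ could always be regarded as pure noise. Under separability the same happens when $B$ is a multiple of the identity, because (\ref{cov}) is then itself separable; so some coefficients must be excluded. Finally, $(A,B)$ and $(-A,B)$ give $Y$ the same law, so some sign information is needed to forecast.

\subsection{Asymptotic Properties}

We begin with identification, which requires no randomness in $P$ and $Q$.

\begin{proposition}\label{ident}
Fix positive definite $P$ and $Q$, a block $\cB$, and the entries of $A$ and $B$ outside its window. For Lebesgue-almost every value of the band entries in the window such that $\|A\|_2,\|B\|_2<1$, the equations $r_{ij}(\vt;G)=0$, $(i,j)\in\cB$, have the following properties.
\begin{itemize}
\item[(a)] Their only solutions with bandwidths $(k_1,k_2)$ are the rescalings of $\theta$.
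\item[(b)] With these bandwidths, the kernel of their Jacobian at $\theta$ is the tangent space of the rescalings.
\item[(c)] They have no solution with bandwidths $l_1,l_2\le K$ if $l_1<k_1$ or $l_2<k_2$.
\end{itemize}
\end{proposition}

The next theorem is the main result. It places no restriction on the ratio $p_1/p_2$.

\begin{theorem}\label{main}
Assume A1--A3, and let $p\to\infty$ with $T=1$. There is a random scalar $c>0$ with the following property. If $i$ and $j$ are drawn uniformly from $\{1,\dots,p_1\}$ and $\{1,\dots,p_2\}$, independently of everything else, then
\[
\min_\pm\|c\,\wh a_i\pm a_i\|_2+\min_\pm\|c^{-1}\wh b_j\pm b_j\|_2=O_p(p^{-1/2}).
\]
Consequently $\min_\pm\|\wh b_j\otimes\wh a_i\pm b_j\otimes a_i\|_2=O_p(p^{-1/2})$. Under A4, the same bounds hold for $c\,\wh a_i-a_i$, $c^{-1}\wh b_j-b_j$ and $\wh b_j\otimes\wh a_i-b_j\otimes a_i$.
\end{theorem}

\begin{remark}
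(i) Equivalently, for every $\ve>0$ there is $C_\ve$ such that, for large $p$ and with probability at least $1-\ve$, all but a proportion $\ve$ of the rows have error at most $C_\ve/\sqrt p$. No bound is claimed for the worst row. The scalar $c$ is the usual scale indeterminacy of the MAR model.

(ii) Only the marginal law of one observation is used. The one-step coefficients can therefore also be recovered when the series is sampled at long, irregular or unknown intervals.
\end{remark}

\begin{theorem}\label{band}
Assume A1--A3. Then $\PP(\wh k_1=k_1,\ \wh k_2=k_2)\to1$ as $p\to\infty$ with $T=1$.
\end{theorem}

The observed matrix can serve both as the training sample and as the forecast origin.

\begin{corollary}\label{fore}
Assume A1--A4. As $p\to\infty$, in probability,
\[
\frac{\|\wh B\otimes\wh A-B\otimes A\|_F^2}{p_1p_2}\to0
\qquad\text{and}\qquad
\frac{\|\wh AY_1\wh B'-AY_1B'\|_F^2}{p_1p_2}\to0 .
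\]
\end{corollary}

The optimal forecast $AY_1B'$ of $Y_2$ has mean squared error at least $M^{-2}$ in each entry, so the cost of estimation is asymptotically negligible. Lastly, the rate in Theorem~\ref{main} is optimal.

\begin{theorem}\label{lower}
Let the noise be Gaussian, with $P$ and $Q$ identity matrices, and let the band entries be independent and uniform on $[0,\delta/(2K+1)]$. Then A1--A4 hold for a suitable $M$. There is $c_0=c_0(K,\delta)>0$ such that, for every $T\ge1$, every cell $(i,j)$ and every estimator $\tilde\phi$ based on $Y_1,\dots,Y_T$,
\[
\PP\Big(\min_\pm\|\tilde\phi\pm b_j\otimes a_i\|_2\ge\frac{c_0}{\sqrt{Tp}}\Big)\ge\frac13 .
\]
\end{theorem}

\section{Conclusion}

A generic banded matrix autoregression can be learned from one time point, at the best rate available from any fixed number of transitions. Heterogeneity of the coefficients provides identification, and the bilinear structure provides the replication normally supplied by time. The results are asymptotic. The block sizes come from the proof and are very large, the constants are not explicit, and we have not studied finite-sample performance. A practical version of the procedure, guarantees for every row, and the case of sparse coefficients with unknown support remain open.

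\bigskip
\begin{center}{\large\bf Supplementary Material}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proof of Proposition \ref{ident}}

For use in Section S2, we allow $A,B,P,Q$ to be bounded operators on $\ell^2(\mathbb Z)$, with $A,B$ banded and $P,Q$ positive definite. Finite matrices are included by extending $A,B$ by zero and $P,Q$ by the identity. Fix the block $I\times J$. Let $u$ be the vector of band entries in its window, and hold everything else fixed. The set $\Omega=\{u:\|A\|_2,\|B\|_2<1\}$ is open and convex, and we may assume it is nonempty. The series (\ref{cov}) converges uniformly on a complex neighborhood of each point of $\Omega$, so $G_{ij}$ is real analytic on $\Omega$.

Let $x$ be the part of $u$ formed by the window rows of $A$ \emph{other than the rows in $I$}. We show that varying $x$ moves the arrays $G_{ij}$ in every direction allowed by the Lyapunov equation. A false solution would then have to satisfy more independent equations than it has unknowns.

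We always assume that all entries of $u$ are nonzero. If $w\neq0$ is supported in $N_K(j)$, $j\in J$, then the support of $B'w$ extends exactly $k_2$ places beyond each end of the support of $w$. For $W\in\cS_K(j)$, the range of $B'WB$ is therefore $B'$ times the range of $W$. Hence
\begin{equation}\label{supp}
B'WB=0\ \Rightarrow\ W=0,\qquad B'WB\in\cS_l(j)\ \Rightarrow\ W\in\cS_{l-k_2}(j)\quad(l\ge k_2).
\end{equation}

\begin{lemma}\label{rows}
For almost every $u$ the following holds. Let $R_{ih}\in\cS_{k_1}(i)$, for $i\in I$ and $1\le h\le H$, satisfy $R_{i1}(i,i)=0$ and $R_{i,h+1}(i,i)=a_i'R_{ih}a_i$ for $h<H$. Then there is a direction in $x$ along which $P_h|_{N_{k_1}(i)}$ has derivative $R_{ih}$ for all these $i$ and $h$.
\end{lemma}

\begin{proof}
Write $k=k_1$. The matrix $P_h|_{N_k(i)}$ depends only on the rows of $A$ within distance $hk$ of $i$. Different $i\in I$ therefore involve disjoint variables. Consider one of them, relabel it $0$, and put $N=N_k(0)$. Call row $m$ \emph{new at step $h$} if $(h-1)k<|m|\le hk$. Such rows do not affect $P_{h'}|_N$ for $h'<h$. The central entries obey the stated constraints automatically, since $P_{h+1}(0,0)=a_0'P_ha_0$ and $a_0$ is not part of $x$. By induction on $h$, it suffices to show that the rows new at step $h$ can give $P_h|_N$ any symmetric derivative with zero central entry.

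Let $\Psi_h$ consist of the rows of $A^h$ indexed by $N$. Then $P_h|_N=\Psi_hP\Psi_h'$ and $\Psi_h=\Psi_{h-1}A$, and $\Psi_{h-1}$ does not involve the new rows. Perturbing these rows by $\dot a_m$ gives the derivative
\begin{equation}\label{der}
\sum_{m\text{ new}}\big\{\psi_m(\Psi_hP\dot a_m)'+(\Psi_hP\dot a_m)\psi_m'\big\},\qquad \psi_m=\Psi_{h-1}e_m .
\end{equation}
For $m=(h-1)k+s$ with $1\le s\le k$, the vector $\psi_m$ is supported on $\{s,\dots,k\}$. Its $s$th entry is a product of outermost band entries, so it is nonzero. Negative $m$ behave symmetrically. Thus the $\psi_m$ form a basis of the vectors on $N$ with zero central entry. Expression (\ref{der}) takes all the required values provided that each $\Psi_hP\dot a_m$ is arbitrary, that is, provided that
\begin{equation}\label{minor}
\det (A^hP)[N,N_k(m)]=\sum_{|\Sigma|=2k+1}\det A^h[N,\Sigma]\ \det P[\Sigma,N_k(m)]\ne0 .
\end{equation}
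Here brackets select rows and columns, and the equality is the Cauchy--Binet formula.

It remains to see that (\ref{minor}) is a nonzero polynomial in $u$. Take $A(l,l')=\binom{2k}{k+l'-l}$, so that $A^h(l,l')=\binom{2hk}{hk+l'-l}$. By the dual Jacobi--Trudi identity, $\det A^h[N,N_k(m)]$ counts the semistandard tableaux with $hk+m$ rows of length $2k+1$ and entries at most $2hk$. It is positive because $0\le hk+m\le2hk$. Since $P$ is positive definite, the term $\Sigma=N_k(m)$ of (\ref{minor}) is nonzero. Now replace $A$ by $\Xi^{-1}A\Xi$, with $\Xi$ diagonal. The term $\Sigma$ is multiplied by $\prod_{s\in\Sigma}\Xi_{ss}/\prod_{s\in N}\Xi_{ss}$. These monomials are distinct, so the sum is nonzero for some $\Xi$.
\end{proof}

\begin{lemma}\label{cols}
For almost every $u$, the tuples $(Q_h|_{N_{2K}(j)})_{j\in J}$, $1\le h\le H-1$, span $\bigoplus_{j\in J}\cS_{2K}(j)$.
\end{lemma}

\begin{proof}
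The space has dimension $H-1$, so the claim is that one determinant, a polynomial in $u$, is not identically zero. Let the window rows of $B$ vanish except for diagonal blocks $\Xi_j^{-1}\Gamma_j\Xi_j$ on the sets $N_{2K}(j)$. Here $\Xi_j$ is diagonal, and $\Gamma_j$ is symmetric and tridiagonal with nonzero off-diagonal entries. Such a matrix can have any simple real spectrum, and its eigenvectors $w_s$ have nonzero first coordinates. Choose the eigenvalues $\mu_s$, over all the blocks, to be distinct primes. Within block $j$,
\[
(\Xi_jw_s)'Q_h(\Xi_jw_t)=(\mu_s\mu_t)^h\,(\Xi_jw_s)'Q(\Xi_jw_t).
\]
The last factor is a polynomial in $\Xi_j$ in which the square of the first diagonal entry has a nonzero coefficient. We can thus choose $\Xi_j$ so that all these factors are nonzero. The left sides, for $s\le t$ and $j\in J$, are coordinates of the tuple, and the products $\mu_s\mu_t$ are distinct. The determinant is therefore a nonzero multiple of a nonzero Vandermonde determinant.
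\end{proof}

For $(i,j)\in I\times J$, define $\cT_{ij}=\cS_{k_1}(i)\otimes\cS_K(j)$ and its subspace
\[
\cR_{ij}=\{e_ie_i'\otimes W-a_ia_i'\otimes B'WB:\ W\in\cS_{K-k_2}(j)\}.
\]
This subspace does not depend on $x$, and its dimension is that of $\cS_{K-k_2}(j)$. The inner product of $G_{ij}$ with the displayed element telescopes to $P_{ii}\langle Q,W\rangle$, which does not depend on $x$ either. The next lemma says that there are no other such relations.

\begin{lemma}\label{free}
For almost every $u\in\Omega$ the following holds. If $\tau_{ij}\in\cT_{ij}$ and $\nabla_x\sum_{i,j}\langle G_{ij},\tau_{ij}\rangle=0$, then $\tau_{ij}\in\cR_{ij}$ for all $(i,j)\in I\times J$.
\end{lemma}

\begin{proof}
Restrict each $G_{ij}$ to $\cT_{ij}$, and consider the Jacobian of $x\mapsto(G_{ij})$. Its range is orthogonal to $\bigoplus\cR_{ij}$. The claim is that its rank equals $\rho=\sum(\dim\cT_{ij}-\dim\cR_{ij})$. By analyticity, it suffices to find one point of $\Omega$ where the rank is at least $\rho$.

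Start from a point of $\Omega$ at which Lemmas \ref{rows} and \ref{cols} hold; $B$ and $Q_h$ will refer to this point. Multiply the window rows of $B$ by $\ve\in(0,1)$, which keeps the point in $\Omega$. For $l\in N_K(j)$ and $h\le H+1$, row $l$ of $B^h$ is multiplied by $\ve^h$. Writing $Q_h^j=Q_h|_{N_K(j)}$, the derivative of $G_{ij}$ in a fixed direction supplied by Lemma~\ref{rows} becomes
\[
\sum_{h=1}^H\ve^{2h}R_{ih}\otimes Q_h^j+O(\ve^{2H+2}).
\]

For each $i$, the matrices $e_ie_i'$ and $a_ia_i'$ are linearly independent. Let $R_i^e,R_i^a$ be the dual basis of their span. For $i\in I$ and $1\le h\le H-1$ we use two kinds of directions, in which all unspecified $R_{i'h'}$ are zero:
\[
R_{ih}=R\ \text{ with }R\perp e_ie_i',\,a_ia_i';\qquad\text{or}\qquad R_{ih}=R_i^a,\ \ R_{i,h+1}=R_i^e .
\]
Both satisfy the constraints of Lemma~\ref{rows}. In every row $i$, apply to the first tensor factor the invertible map that multiplies $R_i^e$ by $\ve^{-2}$ and fixes $R_i^a$ and the orthogonal complement of $e_ie_i',a_ia_i'$. Then divide each derivative by its factor $\ve^{2h}$. Neither operation changes the rank, and the remainders become $O(\ve^2)$. As $\ve\to0$, the derivatives converge to tuples supported in row $i$, namely
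\[
(R\otimes Q_h^j)_{j\in J}\qquad\text{and}\qquad\big(R_i^a\otimes Q_h^j+R_i^e\otimes(BQ_hB')|_{N_K(j)}\big)_{j\in J}.
\]
These are linear in $(Q_h|_{N_{2K}(j)})_j$. By Lemma~\ref{cols}, their span contains the same expressions with that tuple replaced by an arbitrary one.

Let $(\tau_{ij})$ be orthogonal to this span. The first family forces $\tau_{ij}=e_ie_i'\otimes W-a_ia_i'\otimes\tilde W$ for some $W,\tilde W\in\cS_K(j)$. The second forces $\tilde W=B'WB$. By (\ref{supp}), $\tau_{ij}\in\cR_{ij}$. The limits therefore span a space of dimension at least $\rho$, and the rank is at least $\rho$ for small $\ve$.
\end{proof}

\begin{lemma}\label{count}
Let $\tau_{ij}(z)\in\cT_{ij}$ and $c_{ij}(z)\in\mathbb R$ be polynomial in $z\in\mathbb R^m$ and in the entries of $u$ other than $x$. For almost every $u\in\Omega$ and every $z$, at most $m$ cells satisfy both $\tau_{ij}(z)\notin\cR_{ij}$ and $\langle G_{ij},\tau_{ij}(z)\rangle=c_{ij}(z)$.
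\end{lemma}

\begin{proof}
Fix $m+1$ cells and the entries of $u$ other than $x$. Consider the open set of $(x,z)$ on which the Jacobian in Lemma~\ref{free} has rank $\rho$ and $\tau_{ij}(z)\notin\cR_{ij}$ for these cells. There the $m+1$ equations have linearly independent gradients in $x$. Their solutions form a manifold of dimension $\dim x-1$, whose projection to the $x$-space has measure zero. The corresponding set of $u$ is $\sigma$-compact, so Fubini's theorem shows that it is null. There are finitely many choices of cells.
\end{proof}

\begin{proof}[Proof of Proposition \ref{ident}]
We apply Lemma~\ref{count} to finitely many families and discard the union of the null sets. Let $\vt$ be a solution with $l_1\le k_1$. Put $\tau_{ij}=e_ie_i'\otimes e_je_j'-U_i\otimes V_j$, so that $\langle G_{ij},\tau_{ij}\rangle=\pi_i\chi_j>0$. In particular $\tau_{ij}\ne0$. If $\tau_{ij}\in\cR_{ij}$, then for some $W\ne0$,
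\begin{equation}\label{rel}
U_i\otimes V_j=e_ie_i'\otimes(e_je_j'-W)+a_ia_i'\otimes B'WB .
\end{equation}
Taking the corner entry of the first factor gives
\begin{equation}\label{corner}
U_i(i+k_1,i+k_1)\,V_j=a_{i,i+k_1}^2\,B'WB .
\end{equation}

(c) If $l_1<k_1$, the left side of (\ref{corner}) vanishes, contradicting (\ref{supp}). So $\tau_{ij}\notin\cR_{ij}$ in all $n^2$ cells. There are at most $2nq<n^2$ unknowns, which contradicts Lemma~\ref{count}. The case $l_2<k_2$ follows by transposing the model.

(a) Let $(l_1,l_2)=(k_1,k_2)$, and call a cell \emph{exact} if $\tau_{ij}\in\cR_{ij}$. In an exact cell, (\ref{corner}) and (\ref{supp}) give $W=we_je_j'$ with $w\neq0$. The right side of (\ref{rel}) is then $(1-w)e_ie_i'\otimes e_je_j'+w\,a_ia_i'\otimes b_jb_j'$. This is a single tensor product only if $w=1$. Thus in an exact cell
\[
U_i\otimes V_j=a_ia_i'\otimes b_jb_j'\qquad\text{and}\qquad\pi_i\chi_j=P_{ii}Q_{jj}.
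\]
We now use Lemma~\ref{count} three times.

First, at most $2nq$ cells are inexact, so some row $i_1$ has exact cells in a set $J_0$ of at least $n-2q=q+1$ columns. Rescale so that $(U_{i_1},\pi_{i_1})$ takes its true value. Then $(V_j,\chi_j)$ is true for all $j\in J_0$.

Second, fix any $i\in I$ and consider the family in which $(V_j,\chi_j)$ is true on $J_0$ and only $(U_i,\pi_i)$ is free. It has at most $q$ unknowns, so one of the cells in $\{i\}\times J_0$ is exact. Hence $(U_i,\pi_i)$ is true.

Third, fix any $j\in J$ and consider the family in which all row variables are true and only $(V_j,\chi_j)$ is free. Since $n>q$, one cell of the column is exact. Hence $(V_j,\chi_j)$ is true.

(b) The linearized equations are
\[
\langle G_{ij},\tau_{ij}\rangle=-\dot\pi_iQ_{jj}-P_{ii}\dot\chi_j,\qquad \tau_{ij}=\dot U_i\otimes b_jb_j'+a_ia_i'\otimes\dot V_j .
\]
Suppose $\tau_{ij}\in\cR_{ij}$. The corner entry again gives $B'WB\in\cS_{k_2}(j)$, so $\tau_{ij}=w(e_ie_i'\otimes e_je_j'-a_ia_i'\otimes b_jb_j')$. Reducing the first factor modulo $a_ia_i'$ and the second modulo $b_jb_j'$ gives $w=0$. In an exact cell, therefore, $\tau_{ij}=0$ and $\dot\pi_iQ_{jj}+P_{ii}\dot\chi_j=0$. As before, some row $i_1$ has $q+1$ exact cells, and so $\dot U_{i_1}$ is a multiple of $a_{i_1}a_{i_1}'$. Subtract a tangent vector of the rescalings to make $(\dot U_{i_1},\dot\pi_{i_1})=0$. Then $(\dot V_j,\dot\chi_j)=0$ in those $q+1$ columns. The second and third steps of (a), with ``true'' replaced by ``zero'', show that the whole vector vanishes.
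\end{proof}

\section{Conditioning of the Blocks}

For $\Lambda\ge M$, let $\gamma_\cB(\Lambda)$ be the largest $\gamma\in[0,1]$ such that
\begin{align}
\|r(\vt;G)\|_\cB&\ge\gamma\,d_\cB(\vt,\theta)&&\text{for all }\vt\in\Theta_\Lambda(k_1,k_2),\label{g1}\\
\|r(\vt;G)\|_\cB&\ge\gamma&&\text{for all }\vt\in\Theta_\Lambda(l_1,l_2)\text{ with }l_1<k_1\text{ or }l_2<k_2,\label{g2}
\end{align}
where $1\le l_1,l_2\le K$.

\begin{lemma}\label{tight}
Assume A2 and A3, and fix $\Lambda$. Then $\PP(\gamma_\cB(\Lambda)<t)\to0$ as $t\to0$, uniformly over the dimensions, the block, the matrices $P,Q$ and the distributions in A3.
\end{lemma}

\begin{proof}
Translate the block to a fixed position in $\mathbb Z^2$. Let $\cK$ be the set of quadruples $\omega=(A,B,P,Q)$ of operators on $\ell^2(\mathbb Z)$ that have bandwidths $k_1,k_2$ and satisfy the bounds in A2. It is compact and metrizable under entrywise convergence. The entries of $P_h$ and $Q_h$ are polynomials in finitely many coordinates and are bounded by $M\delta^{2h}$. Hence $G_{ij}$ and $\theta$ are continuous on $\cK$, and $\gamma=\gamma_\cB(\Lambda)$ is upper semicontinuous, so measurable. Call $\omega$ \emph{regular} if its window entries are nonzero and (a)--(c) of Proposition~\ref{ident} hold.

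We claim that if $\omega_m\to\omega$ and $\gamma(\omega_m)\to0$, then $\omega$ is not regular. Suppose it is. By (c) and compactness, (\ref{g2}) holds near $\omega$ with a positive constant. So there are $\vt_m\in\Theta_\Lambda(k_1,k_2)$ with $d_\cB(\vt_m,\theta_m)>0$ and
\[
\|r(\vt_m;G(\omega_m))\|_\cB=o\big(d_\cB(\vt_m,\theta_m)\big),\qquad\theta_m=\theta(\omega_m).
\]
A subsequence of $\vt_m$ converges to a solution at $\omega$, which by (a) is a rescaling of $\theta$. Fix $j_1\in J$, and rescale $\vt_m$ so that $\tr V_{j_1}$ and $\chi_{j_1}$ agree with their values in $\theta_m$. This changes neither $r$ nor $d_\cB$. Now $\vt_m-\theta_m\to0$ and $d_\cB(\vt_m,\theta_m)\le C\|\vt_m-\theta_m\|_2$. Any limit point of $(\vt_m-\theta_m)/\|\vt_m-\theta_m\|_2$ is therefore a unit vector in the kernel of the Jacobian at $\theta$, with $\tr\dot V_{j_1}=\dot\chi_{j_1}=0$. This contradicts (b) and proves the claim.

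Write $\omega=(u,v)$, where $u$ lists the window entries and lies in a fixed cube. Given $v$, the density of $u$ is at most $M^{\dim u}$. It thus suffices to show that the Lebesgue measure of $\{u:(u,v)\in\cK,\ \gamma(u,v)<t\}$ tends to zero uniformly in $v$. Otherwise there are $t_m\to0$ and $v_m\to v$ for which these sets have measure at least some $\eta>0$. The set of $u$ belonging to infinitely many of them also has measure at least $\eta$. For every such $u$, the point $(u,v)$ lies in $\cK$ and, by the claim, is not regular. This contradicts Proposition~\ref{ident} in the form proved in Section S1.
\end{proof}

\section{Estimating the Local Covariances}

\begin{lemma}\label{noise}
Assume A1 and A2, and let $\nu=\max_o\|S(o)-G(o)\|_2$. Then $\E\nu\le C\sqrt{\bar p}$ and
\[
\sum_o\|\wh G(o)-G(o)\|_F^2=O_p(\bar p\log^2p).
\]
\end{lemma}

\begin{proof}
We use three standard facts. Let $z_\alpha$ be independent and centered with sub-Gaussian norms at most $M$, let $\tilde z_\alpha$ be independent copies, and let $g_\alpha$ be independent standard normal variables. The coefficients $X_\alpha,X_{\alpha\beta}$ lie in a normed space.
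\begin{itemize}
\item[(i)] $\E\|\sum_{\alpha\ne\beta}z_\alpha z_\beta X_{\alpha\beta}\|\le4\,\E\|\sum_{\alpha,\beta}z_\alpha\tilde z_\beta X_{\alpha\beta}\|$ (decoupling; Vershynin, 2018, Section 6.1).
\item[(ii)] $\E\|\sum z_\alpha X_\alpha\|\le C\,\E\|\sum g_\alpha X_\alpha\|$ (symmetrization and Lemma 4.6 of Ledoux and Talagrand, 1991).
\item[(iii)] A matrix with at most $\bar p$ rows and columns, whose entries are independent and centered with bounded fourth moments, has expected operator norm at most $C\sqrt{\bar p}$ (Lata\l a, 2005).
\end{itemize}

Condition on $A,B$ and fix $o$. Then $S(o)=Y^{(1)}\circ Y^{(2)}$ is the entrywise product of two submatrices of $Y$. We have $Y^{(s)}=\sum_{h\ge0}L_h^{(s)}Z_{1-h}(R_h^{(s)})'$, where $L_h^{(s)}$ and $R_h^{(s)}$ consist of rows of $A^hP^{1/2}$ and $B^hQ^{1/2}$ and have norms at most $\sqrt M\delta^h$. The series converge in $L^2$, so we may argue as for finite sums. Expand $S(o)-G(o)$ as a quadratic form in the entries of the $Z_t$. Its diagonal part is
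\[
\sum_{h\ge0}(L_h^{(1)}\circ L_h^{(2)})\,(Z_{1-h}\circ Z_{1-h}-\mathbf 1\mathbf 1')\,(R_h^{(1)}\circ R_h^{(2)})'.
\]
Schur's inequality $\|X\circ\tilde X\|_2\le\|X\|_2\|\tilde X\|_2$ and (iii) bound its expected norm by $C\sqrt{\bar p}$.

By (i), the off-diagonal part has expected norm at most $4\E\|Y^{(1)}\circ\tilde Y^{(2)}\|_2$, where $\tilde Y$ is an independent copy of $Y$. Applying (ii) to each factor in turn, we may take both to be Gaussian. Each has covariance at most $M^2/(1-\delta^4)$ times the identity. Adding an independent centered Gaussian matrix to a factor cannot decrease the expected norm, by Jensen's inequality. We may therefore replace both factors by matrices of independent normal entries with that variance. Fact (iii) now gives the bound $C\sqrt{\bar p}$, which proves the first claim.

Let $m=\lceil\log^2p\rceil$. By (\ref{cov}), $G(o)=G_0+G_1$, where $G_0$ collects the terms $h<m$ and has rank at most $m$, and $\|G_1\|_F\le C\delta^{4m}\sqrt{p_1p_2}\le C\sqrt{\bar p}$. The definition of $\wh G(o)$ gives
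\[
\|\wh G(o)-G_0\|_F^2\le2\langle\wh G(o)-G_0,\,S(o)-G_0\rangle\le2\|\wh G(o)-G_0\|_F\big(\sqrt{2m}\,\nu+\|G_1\|_F\big).
\]
The second claim follows.
\end{proof}

\section{Proofs of the Theorems}

The number of blocks is of order $p_1p_2=p\bar p$. Put
\[
\Delta_\cB=\sup_{\vt\in\Theta_M(K,K)}\|r(\vt;\wh G)-r(\vt;G)\|_\cB .
\]
By Lemma~\ref{noise}, the average of $\Delta_\cB^2$ over the blocks is $O_p(p^{-1}\log^2p)$. Together with Lemma~\ref{tight} and Markov's inequality, this shows that a proportion $1-o_p(1)$ of the blocks satisfies
\begin{equation}\label{nice}
\gamma_\cB(M)\ge1/\log p\qquad\text{and}\qquad3\Delta_\cB\le p^{-2/5}.
\end{equation}
We also note that, by A3, for every $i$ and $j$,
\begin{equation}\label{small}
\PP(|a_{ii}|\le t)\le2Mt,\qquad\PP(|b_{jj}|\le t)\le2Mt .
\end{equation}

\begin{proof}[Proof of Theorem \ref{band}]
If $l_1\ge k_1$ and $l_2\ge k_2$, then $\theta\in\Theta_M(l_1,l_2)$ and $\|r(\theta;\wh G)\|_\cB\le\Delta_\cB$. The first term in (\ref{ic}) is then $O_p(p^{-1}\log^2p)=o_p(p^{-1/2})$, so the penalty favors $(k_1,k_2)$ among these pairs. For any other pair, (\ref{g2}) gives $\|r(\vt;\wh G)\|_\cB\ge1/\log p-p^{-2/5}$ on every block satisfying (\ref{nice}). With probability tending to one, the first term is then at least $1/(C\log^2p)$, which exceeds the criterion at $(k_1,k_2)$.
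\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We work on the event that the bandwidths are correct.

\emph{Step 1: the initial candidate.}
Write $\gamma=\gamma_\cB(M)$. By (\ref{g1}), every $\vt\in\Theta_M(k_1,k_2)$ satisfies
\[
\gamma\,d_\cB(\vt,\theta)\le\|r(\vt;\wh G)\|_\cB+\Delta_\cB .
\]
In particular $\gamma\,d_\cB(\vt_\cB,\theta)\le2\Delta_\cB$. By the triangle inequality, every block satisfying (\ref{nice}) is accepted. Conversely, on any accepted block, (\ref{screen}) with $\vt=\theta$ gives $d_\cB(\theta,\vt_\cB)\le(\log p)(\Delta_\cB+p^{-2/5})$. Hence
\[
\frac1{p_1p_2}\sum_{\cB\text{ accepted}}d_\cB(\theta,\vt_\cB)^2=O_p(\eta_p),\qquad\eta_p=p^{-4/5}\log^2p .
\]
Now apply Markov's inequality to the random choice of $(i_0,j_0)$. Its block is accepted with probability tending to one and has squared error $O_p(\eta_p)$. The sets $\wh I$ and $\wh J$ contain a proportion $1-o_p(1)$ of the rows and columns. The average squared error over the accepted blocks meeting column $j_0$ is $O_p(\eta_p)$, and likewise for row $i_0$.

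Thus $\sigma=\|a_{i_0}\|_2^2\|b_{j_0}\|_2^2+O_p(\eta_p^{1/2})$, and $\wh\Lambda=O_p(1)$ by (\ref{small}). Let $\theta^*$ be the rescaling of $\theta$ with components
\[
\big(\|b_{j_0}\|_2^2\,a_ia_i',\quad P_{ii}Q_{j_0j_0},\quad b_jb_j'/\|b_{j_0}\|_2^2,\quad Q_{jj}/Q_{j_0j_0}\big).
\]
Formula (\ref{init}) returns $\theta^*$ when the block fits are exact. It involves only partial traces of $U_i\otimes V_j$, the products $\pi_i\chi_j$, and division by $\sigma$ and by $\check\pi_{i_0}\ge M^{-2}$. So the left side of the constraint in (\ref{convex}) at $\theta^*$ is $O_p(\eta_p)=o_p(p^{-1/2})$. Also $\|b_{j_0}\|_2^{-2}\le2/|\sigma|$ with probability tending to one. Hence $\theta^*$ is feasible with probability tending to one.

\emph{Step 2: the residual of $\wh\vt$.}
For any symmetric matrices $U_i\in\cS_K(i)$ and $V_j\in\cS_K(j)$, the matrix with entries $\langle S_{ij}-G_{ij},U_i\otimes V_j\rangle$ is a sum over $o$ of the matrices $S(o)-G(o)$, each multiplied on both sides by diagonal matrices. Its operator norm is at most $C\nu\max_i\|U_i\|_F\max_j\|V_j\|_F$. On the feasible set, the norms of $U_i,V_j,\dot U_i,\dot V_j$ are at most $C\wh\Lambda$. Also, the constraint in (\ref{convex}) bounds the Frobenius norm of the matrix with entries $\langle G_{ij},\dot U_i\otimes\dot V_j\rangle+\dot\pi_i\dot\chi_j$ by $C\sqrt{p_1p_2/p}=C\sqrt{\bar p}$. Uniformly over feasible $\vt$, therefore,
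\[
\|\ell(\vt)-r(\vt;G)\|_2\le C\wh\Lambda^2\nu+C\sqrt{\bar p}=O_p(\sqrt{\bar p}).
\]
Since $r(\theta^*;G)=0$ and $\|\ell(\wh\vt)\|_2\le\|\ell(\theta^*)\|_2$, we obtain, on $\wh I\times\wh J$,
\begin{equation}\label{op}
\|r(\wh\vt;G)\|_2=O_p(\sqrt{\bar p}).
\end{equation}

\emph{Step 3: from the operator norm to individual cells.}
Put $F_{ij}=a_ia_i'\otimes b_jb_j'$, $\wh F_{ij}=\wh U_i\otimes\wh V_j$ and $\xi_{ij}=\|\wh F_{ij}-F_{ij}\|_F$. Fix $\ve\in(0,1/10)$, and choose $\Lambda\ge M$ such that $\PP(\wh\Lambda>\Lambda)\le\ve$ for large $p$. Call a block, and its cells, \emph{good} if it lies in $\wh I\times\wh J$, if $\gamma_\cB(\Lambda)\ge t$, and if $\|F_{ij}\|_F\ge t$ in all its cells. By Lemma~\ref{tight}, (\ref{small}) and Step 1, we can choose $t>0$ so that, with probability at least $1-3\ve$ for large $p$, we have $\wh\Lambda\le\Lambda$ and the proportion of bad blocks is at most $\ve^2$. Work on this event.

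Let $I^*$ be the union of the row groups in which at most a proportion $\ve$ of the blocks is bad, and define $J^*$ similarly. Each omits at most a proportion $\ve$ of the groups, and $I^*\subset\wh I$, $J^*\subset\wh J$. Let $r^*$ be the restriction of $r(\wh\vt;G)$ to $I^*\times J^*$, and put $\mathcal E^2=\sum_{I^*\times J^*}\xi_{ij}^2$.

The tensors $F_{ij}\otimes F_{i'j'}$ and $F_{ij'}\otimes F_{i'j}$ agree up to the order of their factors, and the same holds for $\wh F$. Subtracting the two identities gives
\[
\xi_{ij}\|F_{i'j'}\|_F\le\Lambda^2(\xi_{ij'}+\xi_{i'j}+\xi_{i'j'}).
\]
Fix $(i,j)\in I^*\times J^*$. Among all cells $(i',j')$ in blocks, a proportion at least $1-4\ve-\ve^2\ge1/2$ lies in $I^*\times J^*$ and makes $(i,j')$, $(i',j)$ and $(i',j')$ all good. Square the last inequality, average over these cells and sum over $(i,j)$. With (\ref{g1}), this gives
\begin{equation}\label{up}
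\mathcal E^2\le18\Lambda^4t^{-2}\sum_{\text{good cells in }I^*\times J^*}\xi_{ij}^2\ \le\ 18\Lambda^4t^{-4}\|r^*\|_F^2 .
\end{equation}

On the other hand, $r^*_{ij}=\langle G_{ij},F_{ij}-\wh F_{ij}\rangle+P_{ii}Q_{jj}-\wh\pi_i\wh\chi_j$. Expand $G_{ij}$ by (\ref{cov}). For any $m\geq1$, the terms $h<m$ and the last two terms form a matrix of rank at most $2m+2$. The remaining terms contribute at most $C\delta^{4m}\xi_{ij}$ to entry $(i,j)$. The Eckart--Young theorem then gives
\[
\|r^*\|_F^2\le(2m+2)\|r^*\|_2^2+C\delta^{8m}\mathcal E^2 .
\]
Choose $m$, independent of the dimensions, so that $18\Lambda^4t^{-4}C\delta^{8m}\le1/2$. By (\ref{up}) and (\ref{op}), $\mathcal E^2=O_p(\bar p)$ on our event, with a constant depending on $\ve$. The set $I^*\times J^*$ contains a proportion at least $1-2\ve-o(1)$ of all $p\bar p$ cells, and $\ve$ is arbitrary. Markov's inequality shows that, for a uniformly drawn cell,
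\begin{equation}\label{cell}
\xi_{ij}=O_p(p^{-1/2}).
\end{equation}

\emph{Step 4: the rows.}
Draw a further independent uniform column $j'$, and put $\lambda=\tr(\wh V_{j'})/\|b_{j'}\|_2^2$. Both $\wh\vt$ and $\theta^*$ satisfy the constraint in (\ref{convex}), so $\lambda=\|b_{j_0}\|_2^{-2}+o_p(1)$. Thus $\lambda>0$ with probability tending to one. Set $c=\sqrt\lambda$ in that case and $c=1$ otherwise.

Taking the trace of the second factor in (\ref{cell}) for the cell $(i,j')$, and using (\ref{small}), gives $\lambda\wh U_i=a_ia_i'+O_p(p^{-1/2})$. Taking the trace of the first factor for the cell $(i,j)$ then gives $\wh V_j/\lambda=b_jb_j'+O_p(p^{-1/2})$. By the definition of $\wh a_i$,
\[
\|c^2\wh a_i\wh a_i'-a_ia_i'\|_F\le2\|\lambda\wh U_i-a_ia_i'\|_F .
\]
For any vectors $w$ and $a$,
\[
2\|ww'-aa'\|_F^2\ge\|w-a\|_2^2\|w+a\|_2^2\ge\|a\|_2^2\min_\pm\|w\pm a\|_2^2 .
\]
With (\ref{small}), this proves the bound for $c\,\wh a_i$. The argument for $\wh b_j/c$ is identical, and the bound for the product follows. Under A4 we have $\|c\,\wh a_i+a_i\|_2\ge a_{ii}$, because $\wh a_{ii}\ge0$. By (\ref{small}), the minimum is then attained by the difference with probability tending to one. The same holds for $\wh b_j$.
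\end{proof}

\begin{proof}[Proof of Corollary \ref{fore}]
Let $\zeta_{ij}=\|\wh b_j\otimes\wh a_i-b_j\otimes a_i\|_2$. We have $\max_{i,j}\zeta_{ij}\le\wh\Lambda+1=O_p(1)$. By Theorem~\ref{main}, the proportion of cells in which $\zeta_{ij}$ exceeds any fixed positive level is $o_p(1)$. Hence the averages of $\zeta_{ij}^2$ and $\zeta_{ij}^4$ are $o_p(1)$, which gives the first claim.

Let $w_{ij}$ be the sum of squares of the entries of $Y$ in $N_K(i)\times N_K(j)$. Then $(\wh a_i'Y\wh b_j-a_i'Yb_j)^2\le\zeta_{ij}^2w_{ij}$, and $\E w_{ij}^2\le C$ by A1 and A2. The Cauchy--Schwarz inequality gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Put $\kappa=\delta/(2K+1)$. All row and column sums of $A$ and $B$ are at most $\delta$, so A2 holds; the other conditions are clear. By symmetry assume $p=p_1$. Condition on all coefficients except $b_{jj}$, and compare the values $b$ and $b+\eta$ in $[0,\kappa]$.

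The two transition matrices $\Phi=B\otimes A$ and $\tilde\Phi$ have operator norms at most $\delta^2$, and $\|\Phi-\tilde\Phi\|_F\le\eta\sqrt p$. The stationary covariances $\sum_h\Phi^h(\Phi^h)'$ and $\sum_h\tilde\Phi^h(\tilde\Phi^h)'$ have eigenvalues in $[1,(1-\delta^4)^{-1}]$ and differ by at most $C\eta\sqrt p$ in Frobenius norm. The first observation and each of the $T-1$ transitions therefore contribute at most $C\eta^2p$ to the Kullback--Leibler divergence. Take $\eta=c_1/\sqrt{Tp}$, with $c_1\le\kappa/10$ so small that Pinsker's inequality bounds the total variation distance by $1/10$.

With probability $9/10$ we have $a_{ii}\ge\kappa/10$. Since all entries are nonnegative, the two values of $b_j\otimes a_i$ are then at least $\eta\kappa/10$ apart, even up to sign. The two probabilities of an error of at least $\eta\kappa/20$ thus sum to at least $9/10$. Integrating over $b\in[0,\kappa-\eta]$ and over the other coefficients shows that such an error has probability at least $(9/10)^3/2>1/3$.
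\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Basu, S., Pollack, R. and Roy, M.-F. (2006). \emph{Algorithms in Real Algebraic Geometry}, 2nd ed. Springer.

Cand\`es, E. J., Strohmer, T. and Voroninski, V. (2013). PhaseLift: exact and stable signal recovery from magnitude measurements via convex programming. \emph{Comm. Pure Appl. Math.} 66, 1241--1274.

Chatterjee, S. (2015). Matrix estimation by universal singular value thresholding. \emph{Ann. Statist.} 43, 177--214.

Chen, R., Xiao, H. and Yang, D. (2021). Autoregressive models for matrix-valued time series. \emph{J. Econometrics} 222, 539--560.

Dettling, P., Homs, R., Am\'endola, C., Drton, M. and Hansen, N. R. (2023). Identifiability in continuous Lyapunov models. \emph{SIAM J. Matrix Anal. Appl.} 44, 1799--1821.

Dou, B., He, J., Tiwari, S. and Yao, Q. (2025). Spatio-temporal autoregressions for high dimensional matrix-valued time series. arXiv:2508.10291.

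Franguridi, G. and Moon, H. R. (2022). A uniform bound on the operator norm of sub-Gaussian random matrices and its applications. \emph{Econometric Theory} 38, 1073--1091.

Guo, S., Wang, Y. and Yao, Q. (2016). High-dimensional and banded vector autoregressions. \emph{Biometrika} 103, 889--903.

Hsu, N.-J., Huang, H.-C. and Tsay, R. S. (2021). Matrix autoregressive spatio-temporal models. \emph{J. Comput. Graph. Statist.} 30, 1143--1155.

Huang, T.-K. and Schneider, J. (2011). Learning auto-regressive models from sequence and non-sequence data. \emph{Advances in Neural Information Processing Systems} 24.

Jiang, H., Shen, B., Li, Y. and Gao, Z. (2024). Regularized estimation of high-dimensional matrix-variate autoregressive models. arXiv:2410.11320.

Lata\l a, R. (2005). Some estimates of norms of random matrices. \emph{Proc. Amer. Math. Soc.} 133, 1273--1282.

Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

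Liu, B. (2025). Identifiability of VAR(1) model in a stationary setting. arXiv:2504.03466.

Recke, C. O. and Hansen, N. R. (2026). Identifiability and estimation in continuous Lyapunov models. arXiv:2603.17142.

Recke, C. O., Lumpp, S., Kushnerchuk, N., Oldekop, J., Li, J., Coons, J. I. and Robeva, E. (2026). Identifiability in graphical discrete Lyapunov models. arXiv:2601.21818.

Sontag, E. D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{J. Nonlinear Sci.} 12, 553--583.

Spielman, D. A. and Teng, S.-H. (2004). Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{J. ACM} 51, 385--463.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Xu, Y., Sarkar, P., Khare, K. and Michailidis, G. (2026). High-dimensional matrix autoregressions: a unified framework for structured regularization. arXiv:2612.32171.

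Young, W. C., Yeung, K. Y. and Raftery, A. E. (2019). Identifying dynamical time series model parameters from equilibrium samples, with application to gene regulatory networks. \emph{Statistical Modelling} 19, 444--465.

\endgroup
\end{document}
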